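# Quickest Change Detection in Continuous-Time When a Covert Adversary Can Reverse Its Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Brownian motion acquires a drift at an unknown time and is monitored by a detector whose average time to false alarm is at least $\gamma$. Ramtin, Nain and Towsley showed that a constant drift can inflict damage of order at most $\sqrt\gamma$, where damage is the drift magnitude accumulated before the alarm. We determine how far this can be exceeded by a time-varying drift, with arbitrary finite peak value, that changes sign at most $K\ge2$ times. We use Lorden's worst-case criterion and let the detector know the law of the attack. The maximal damage is $\Theta(\sqrt{\gamma\log K})$ for a deterministic waveform and $\Theta(K^{1/4}\sqrt\gamma)$ for a secret random waveform. If the drift may react to the observations, it is $(\sqrt{2K}+O(\sqrt{\log K}))\sqrt\gamma$. This last value is reached by an attack under which the observations are exactly a Brownian motion. We also show that, on a fixed horizon, the maximal damage of such invisible attacks equals the Gaussian width of the permitted sign patterns.

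## I. Introduction

Quickest change detection asks how soon a change in the law of an observed process can be reported when false alarms must be rare. In Lorden's formulation [2], the worst-case average detection delay (ADD) is minimized subject to a lower bound $\gamma$ on the average time to false alarm (AT2FA). For a Brownian motion that acquires a known constant drift, the CuSum procedure is optimal and both quantities are explicit [3].

An adversary who causes the change will shape it to defeat the detector. Following work on covert communication [4], [5], the adversary is called covert if the optimal ADD is of order $\gamma$. Ramtin, Nain and Towsley [1] proved that a constant drift of order $\gamma^{-1/2}$ is covert. They measured damage as drift magnitude times ADD, and found that this scaling gives the largest damage, $\Theta(\sqrt\gamma)$.

The same authors treated stationary attacks in discrete time in [6]. Non-stationary attacks on CuSum appear in [7]. Optimal detection of independent non-stationary observations, with a law that stays fixed as $\gamma$ grows, is studied in [8], and a constant drift of unknown sign in [9]. To our knowledge, the gain that an adversary obtains from sign changes has not been quantified.

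This paper quantifies it. The sign of a constant drift is immaterial, and [1] takes it to be positive. Once the drift can vary, positive and negative parts cancel in the observations while they add up in the damage. We therefore allow $K$ reversals and impose no smoothness. The square-root law is then multiplied by a factor of order $\sqrt{\log K}$, $K^{1/4}$ or $\sqrt K$, according to whether the adversary has only a secret starting time, also a secret key, or also feedback. With feedback we find the sharp constant, by constructing an invisible attack and a matching detector.

Several ingredients come from earlier work.

- The closest precedent for our attack is due to Rásonyi, Schachermayer and Warnung [10]; see also [11]. They hide a drift by balancing its two possible values against the posterior probability of a secret sign. Restarting their construction would already give damage of order $\sqrt{K\gamma}$. For the sharp constant we make the posterior a reflected Brownian motion, guided by the Neveu–Pitman decomposition of a Brownian path at its extrema [12].
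- Lemma 3.2 uses the reflection argument familiar from truncated variation [13].
- Without feedback, we use the second-moment method [14] and a sequential version of the multiscale test of Diakonikolas, Kane and Nikishkin [15]. A logarithmic gain from unknown timing was found for covert communication in [16].

Section II sets up the model. Section III states and proves the results, and evaluates the bounds. Section IV concludes, and the appendix proves three lemmas.

## II. Review of the detection model and of adversarial damage

The detector observes
$$dZ_s=\mu_s\,ds+dW_s,\qquad \mu_s=0\ \text{ for } s\le t, \tag{1}$$
where $t$ is the unknown change time. An *attack* $\mathsf A$ specifies, for every $t$, a probability $\mathbb P_t$, a filtration $\{\mathcal G_s\}$ in which $W$ is a standard Brownian motion, and a progressively measurable drift $\mu$. We assume that $|\mu_s|\le M$ for a finite constant $M$, which the adversary chooses freely and which does not depend on $t$. Under $\mathbb P_\infty$ there is no change.

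A *sign process* of the attack is an adapted right-continuous process $\sigma_s\in\{-1,1\}$, $s\ge t$, such that $\sigma_s\mu_s=|\mu_s|$. The attack has *at most $K$ reversals* if it has a sign process with at most $K$ jumps. We consider three nested classes of such attacks.

- **Deterministic (det):** $\mu_s=m(s-t)$ for a fixed waveform $m$.
- **Keyed (key):** $\mu_s=m(s-t)$ for a random waveform $m$ independent of $W$.
- **Feedback (fb):** no further restriction.

A detector is a stopping time $T$ of the right-continuous filtration $\{\mathcal F_s\}$ generated by $Z$. Lorden's delay and the corresponding damage are
$$J(T)=\sup_{t\ge0}\operatorname{ess\,sup}\mathbb E_t[(T-t)^+\mid\mathcal F_t],$$
$$\mathcal D(T,\mathsf A)=\sup_{t\ge0}\operatorname{ess\,sup}\mathbb E_t\Big[\int_t^{T\vee t}|\mu_s|\,ds\Bigm|\mathcal F_t\Big].$$
For a constant drift, $\mathcal D(T,\mathsf A)=|\mu|J(T)$, which gives the damage of [1]. As in that paper, the adversary commits first:
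$$D_K^\bullet(\gamma)=\sup_{\mathsf A}\ \inf_{T:\,\mathbb E_\infty[T]\ge\gamma}\mathcal D(T,\mathsf A),\qquad \bullet\in\{\mathrm{det},\mathrm{key},\mathrm{fb}\}. \tag{2}$$

For a given attack, let $n(\gamma)$ be the infimum of $J(T)$ over the same detectors. The attack is *invisible* if $Z$ is a standard Brownian motion under every $\mathbb P_t$. In that case $J(T)\ge\mathbb E_0[T]=\mathbb E_\infty[T]$ for every $T$, so $n(\gamma)=\gamma$ exactly.

Write $S(t)=\mathbb P_\infty(T>t)$. No damage occurs on $\{T\le t\}$, and hence
$$\mathbb E_t\int_t^{T\vee t}|\mu_s|\,ds\le \mathcal D(T,\mathsf A)\,S(t). \tag{3}$$

We use two standard facts about the supremum $X^*$ of a separable, almost surely bounded, centered Gaussian process [18]. If all variances are at most $v$, the Borell–TIS inequality gives
$$\mathbb P(X^*\ge \mathbb EX^*+x\sqrt v)\le e^{-x^2/2},\qquad x\ge0 .$$
If $\mathcal N(r)$ balls of radius $r$ in the $L^2$ metric cover the index set, Dudley's bound gives $\mathbb EX^*\le C\int_0^\infty\sqrt{\log\mathcal N(r)}\,dr$.

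Throughout, $C,C_0,C_1,\dots$ are absolute constants, $N=K+1$, and $Z(I)$ is the increment of $Z$ over an interval $I$.

## III. Maximal damage with $K$ reversals

**Proposition 3.1 (Maximal damage).** For all $\gamma>0$ and $K\ge2$, with absolute implied constants,

1. $D_K^{\rm fb}(\gamma)=\big(\sqrt{2K}+O(\sqrt{\log K})\big)\sqrt\gamma$;
2. $D_K^{\rm key}(\gamma)=\Theta(K^{1/4}\sqrt\gamma)$;
3. $D_K^{\rm det}(\gamma)=\Theta(\sqrt{\gamma\log K})$.

The lower bound in part 1 is achieved by invisible attacks. Those in parts 2 and 3 are achieved by covert attacks, with $n(\gamma)\ge\gamma/32$.

The proof relies on three lemmas, which are proved in the appendix.

**Lemma 3.1 (An invisible attack).** Let $K\ge9$, $K'=K-2\sqrt{K\log K}$ and $0<\delta<\frac12$. Let $b\ge0$ be a bounded measurable function with $\int_0^\infty b^2\le(1-2\delta)^2K'$. There is an invisible attack with at most $K$ reversals such that $|\mu_{t+u}|\le b(u)/\delta$ and
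$$\mathbb E_t\big[\,|\mu_{t+u}|\bigm|\mathcal F_{t+u}\big]=2b(u)\mathbf 1\{u<\theta\},\qquad u>0 .$$
Here $\theta$ is a stopping time of the process $Z_{t+\cdot}-Z_t$, and $\mathbb P_\infty(\theta<\infty)\le K^{-6/5}$.

For a continuous path $x$ on an interval $I$, define
$$V_N(x;I)=\sup\Big\{\sum_{i=1}^N|x(u_i)-x(u_{i-1})|:\ u_0\le\dots\le u_N\text{ in }I\Big\}.$$

**Lemma 3.2 (Variation with $N$ pieces).** For $N\ge1$, $v>0$ and $x\ge0$,
$$\mathbb E\,V_N(W;[0,v])\le2\sqrt{Nv},\qquad \mathbb P\big(V_N(W;[0,v])\ge\sqrt v\,(2\sqrt N+x)\big)\le e^{-x^2/2}.$$

**Lemma 3.3 (Attacks without feedback).** Let $m$ be a bounded, possibly random, waveform supported in $[0,\frac18]$, with $\int|m|=a$ for a constant $a$. Let $\tau$ be independent of $m$ and take finitely many values in $[0,\frac18]$. Suppose that, for an independent copy $(m',\tau')$,
$$\chi:=\mathbb E\exp\Big(\int m(u-\tau)\,m'(u-\tau')\,du\Big)\le\frac54 .$$
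Then, for the attack $\mu_s=m(s-t)$, every $T$ with $\mathbb E_\infty[T]\ge1$ satisfies $\mathcal D(T,\mathsf A)\ge a/4$ and $J(T)\ge1/32$.

*Proof of Proposition 3.1.* Replacing $Z_s$ by $Z_{\gamma s}/\sqrt\gamma$ preserves the three classes, divides times by $\gamma$, and divides damage by $\sqrt\gamma$. We may therefore take $\gamma=1$.

**Part 1, lower bound.** We may assume $K\ge9$. Apply Lemma 3.1 with
$$b(u)=b_0e^{-u},\qquad b_0=(1-2\delta)\sqrt{2K'} .$$
Let $\mathbb E_\infty[T]\ge1$ and suppose that $\mathcal D=\mathcal D(T,\mathsf A)$ is finite. Put $F(t)=\int_0^\infty e^{-u}S(t+u)\,du$. The attack is invisible and $\theta$ is independent of $\mathcal F_t$, so (3) gives
$$\mathcal D\,S(t)\ge\int_0^\infty2b(u)\,\mathbb P_\infty(T>t+u,\ \theta=\infty)\,du\ge2b_0\big(F(t)-K^{-6/5}S(t)\big).$$
Thus $F\le cS$, where $c=\mathcal D/(2b_0)+K^{-6/5}$. Since $F'=F-S$ almost everywhere,
$$\int_0^xS=F(0)-F(x)+\int_0^xF\le c\Big(1+\int_0^xS\Big).$$
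As $x\to\infty$, $\int_0^xS$ increases to $\mathbb E_\infty[T]\in[1,\infty]$. Hence $c\ge\frac12$, that is,
$$\mathcal D(T,\mathsf A)\ge(1-2\delta)\sqrt{2K'}\,\big(1-2K^{-6/5}\big). \tag{4}$$
With $\delta=K^{-1/2}$, the right side is $\sqrt{2K}-O(\sqrt{\log K})$.

**Part 1, upper bound.** The detector combines two rules. The first acts as a memoryless timer that the adversary can barely influence. The second checks that a discounted variation of $Z$ is not unusually large. Set
$$\Delta=N^{-1/2},\qquad \rho=1-\Delta(1-\Delta),\qquad v=\frac{\Delta}{1-\rho^2},\qquad h=2\sqrt v\,\big(\sqrt N+\sqrt{\log N}\big). \tag{5}$$
Then $v=\frac12+O(\Delta)$, so $h=\sqrt{2K}+O(\sqrt{\log K})$. We show that $D_K^{\rm fb}(1)\le h$.

Fix an attack with peak value $M$, and a small $\epsilon\in(0,\Delta)$. Let $t_i=i\Delta$, and call $I_i=(t_i-\epsilon,t_i]$, $i\ge1$, the *test intervals*. Choose $z$ with $\Phi(z)=\rho_0:=\rho-M\sqrt\epsilon$, where $\Phi$ is the standard normal distribution function. Let $T_1$ be the first $t_i$ with $Z(I_i)>z\sqrt\epsilon$. Since $|Z(I_i)-W(I_i)|\le M\epsilon$,
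$$\mathbb P_t\big(Z(I_i)\le z\sqrt\epsilon\bigm|\mathcal G_{t_i-\epsilon}\big)\le\Phi(z+M\sqrt\epsilon)\le\rho. \tag{6}$$

For $j\ge0$, let $\phi_j$ equal $\rho^{i-j}$ on $(t_i,t_{i+1}-\epsilon]$ for each $i\ge j$, and zero elsewhere. Define
$$X^j_s=\int_{t_j}^s\phi_j\,dZ,\qquad T_2=\inf\{s:\ V_N(X^j;[t_j,s])\ge h\text{ for some }t_j\le s\},$$
and let $T=T_1\wedge T_2$.

*False alarms.* Under $\mathbb P_\infty$, $X^j$ is a Brownian motion run for total time $\int\phi_j^2\le v$. By Lemma 3.2, its variation ever reaches $h$ with probability at most $N^{-2}=\Delta^4$. The times $T_1$ and $T_2$ use increments over disjoint intervals, so they are independent. Therefore
$$\mathbb E_\infty[T]\ge\Delta\sum_{i\ge0}\mathbb P_\infty(T_1>t_i,\ T_2\ge t_{i+1})\ge\Delta\sum_{i\ge0}\rho_0^{\,i}\big(1-(i+1)\Delta^4\big)=\frac{\Delta}{1-\rho_0}\Big(1-\frac{\Delta^4}{1-\rho_0}\Big).$$
As $\epsilon\to0$, this tends to $\frac1{1-\Delta}\big(1-\frac{\Delta^3}{1-\Delta}\big)$. The limit exceeds $1$ because $\Delta^2<1-\Delta$ for $N\ge3$. So $T$ is admissible for small $\epsilon$.

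*Damage.* Given the change time $t$, let $t'=t_i$ if $t\in I_i$ for some $i$, and $t'=t$ otherwise. Then $t'\in[t_j,t_{j+1}-\epsilon]$ for some $j$. On $\{T>t'\}$, define for $s\ge t'$
$$U_s=h-\int_{t'}^{s\wedge T_2}\sigma_u\,dX^j_u,\qquad Y_s=\rho^{\,j-i}\,\mathbf 1\{T_1>s\}\,U_s\quad\text{when }t_i\le s<t_{i+1}.$$
The integral is a signed sum of at most $N$ consecutive increments of $X^j$. By the definition of $T_2$ and continuity, it is at most $h$. Hence $Y\ge0$, and $Y_{t'}=h$.

Outside the test intervals,
$$dY_s=-\mathbf 1\{s\le T\}\big(|\mu_s|\,ds+\sigma_s\,dW_s\big).$$
On a test interval $I_i$, the process $U$ is constant, so (6) gives $\mathbb E_t[Y_{t_i}\mid\mathcal G_{t_i-\epsilon}]\le Y_{t_i-\epsilon}$. Summing over successive intervals and using $Y\ge0$, we find that the expected damage outside the test intervals, given $\mathcal G_t$, is at most $h$.

Each test interval contributes damage at most $M\epsilon$. By (6), the conditional expected number of test intervals that meet $(t,T]$ is at most $1+1/(1-\rho)$. Thus
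$$\mathcal D(T,\mathsf A)\le h+M\epsilon\Big(1+\frac1{1-\rho}\Big).$$
Letting $\epsilon\to0$ completes part 1.

**Parts 2 and 3, lower bounds.** Split $[0,\frac18]$ into $N$ equal cells. Let $m=8a\,\varepsilon_i$ on the $i$th cell, with $\varepsilon_i=\pm1$, and $m=0$ elsewhere. This waveform has at most $K$ reversals, $\int|m|=a$ and $\int m^2=8a^2$.

For part 2, take independent fair signs, $\tau=0$ and $a=N^{1/4}/4$. Then
$$\chi=\cosh(8a^2/N)^N\le e^{32a^4/N}=e^{1/8}<\tfrac54,$$
and Lemma 3.3 applies.

For part 3, fix signs such that $|\sum_i\varepsilon_i\varepsilon_{i+k}|\le\sqrt{2N\log(2N)}$ for all $1\le k<N$. Such signs exist, as in [19]: for fair signs and fixed $k$ the products are independent, so Hoeffding's inequality and a union bound suffice. Take $\tau$ uniform on $\{k/(8N):0\le k<N\}$ and $a=\frac14\sqrt{\log N}$. Separating the cases $\tau=\tau'$ and $\tau\ne\tau'$ gives
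$$\chi\le N^{-1/2}+\exp\Big(\tfrac12\log N\,\sqrt{2\log(2N)/N}\Big).$$
This tends to $1$, so Lemma 3.3 applies for all large $N$. For the finitely many remaining $N$, take equal signs, $\tau=0$ and $8a^2=\frac15$.

**Part 2, upper bound.** At level $j\ge0$, split $[0,2]$ into $N_j=2^jN$ cells of length $l_j=2/N_j$. For $0\le t\le s\le2$, write $I'=I\cap[t,s]$ and define
$$Q_j(t,s)=\frac1{l_j}\sum_{I\text{ of level }j}\big(Z(I')^2-|I'|\big).$$

Under $\mathbb P_\infty$, the full cells contribute a difference of two partial sums of independent centered variables of variance $2$. By Doob's inequality, the supremum of this contribution has mean at most $4\sqrt{2N_j}$. There are at most two partial cells. Each contributes at most $\max_IR_I^2/l_j$, where $R_I$ is the range of $Z$ on $I$. This maximum has mean at most $(\sum_I\mathbb E_\infty R_I^4/l_j^2)^{1/2}=C\sqrt{N_j}$. Hence, for some $C_0\ge1$,
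$$\mathbb E_\infty\sup_{t\le s}Q_j(t,s)\le C_0\sqrt{N_j}.$$

Put $h_j=16\,C_0\,2^{j/4}\sqrt{N_j}$ and
$$T=2\wedge\inf\{s:\ Q_j(t,s)>h_j\text{ for some }j\ge0,\ t\le s\}.$$
The suprema are nonnegative, so Markov's inequality gives $\mathbb P_\infty(T<2)\le\frac1{16}\sum_j2^{-j/4}<\frac12$. Thus $\mathbb E_\infty[T]\ge1$.

Now fix a change time $t<2$ and a time $s\in(t,2)$, and condition on the waveform. The variables $Q_j(t,s)$ are then jointly independent of $\mathcal F_t$. The $j$th has mean
$$e_j=\frac1{l_j}\sum_I\Big(\int_{I'}\mu\Big)^2$$
and variance at most $2N_j+4e_j$. Let $q(s)$ be the probability that $Q_j(t,s)\le h_j$ for all $j$. It bounds the conditional probability of $\{T>s\}$ given $\mathcal F_t$. We claim that
$$q(s)\,e_j\le2h_j\qquad\text{for every }j. \tag{7}$$
This is clear if $e_j\le2h_j$. Otherwise, Chebyshev's inequality gives $q(s)\le4(2N_j+4e_j)/e_j^2$, so $q(s)e_j\le4N_j/h_j+16\le2h_j$.

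Let $a(s)=\int_t^s|\mu|$, and let $a_j=\sum_I|\int_{I'}\mu|$, summed over the cells of level $j$. At each level, at most $K$ cells contain a reversal in their interior. It follows that $a_j\to a(s)$. It also follows that only the at most $2K$ children of such cells contribute to $a_j-a_{j-1}$. With $a_{-1}=0$, the Cauchy–Schwarz inequality gives
$$a_j-a_{j-1}\le\sqrt{2Nl_je_j}=2\sqrt{2^{-j}e_j},\qquad j\ge0 .$$
Summing and using (7),
$$\sqrt{q(s)}\;a(s)\le2\sum_{j\ge0}\sqrt{2^{1-j}h_j}=C_1N^{1/4}.$$
The conditional expected damage is therefore at most
$$\int_t^2q(s)\,da(s)\le\int_0^\infty\min\Big\{1,\frac{C_1^2\sqrt N}{x^2}\Big\}dx=2C_1N^{1/4}.$$
Averaging over the waveform proves part 2.

**Part 3, upper bound.** Let $\sigma(\cdot)$ be a sign function of the known waveform, with at most $K$ jumps. Define the continuous field
$$X(t,s)=\int_t^s\sigma(u-t)\,dZ_u,\qquad 0\le t\le s\le2 .$$
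Under $\mathbb P_\infty$ it is centered Gaussian, with variances at most $2$, and
$$\mathbb E_\infty\big(X(t,s)-X(t',s')\big)^2\le(4K+1)|t-t'|+|s-s'|.$$
Hence $\mathcal N(r)\le CK/r^4$ for $r\le3$, and $\mathcal N(r)=1$ for $r>3$. Dudley's bound gives $\mathbb E_\infty\sup X\le C_2\sqrt{\log K}$. Let
$$T=2\wedge\inf\Big\{s:\ \max_{t\le s}X(t,s)\ge2C_2\sqrt{\log K}\Big\}.$$
Markov's inequality gives $\mathbb P_\infty(T=2)\ge\frac12$, so $T$ is admissible. On $\{T>t\}$, the conditional expected damage equals $\mathbb E_t[X(t,T)\mid\mathcal F_t]$, which is at most $2C_2\sqrt{\log K}$. ∎

On a fixed horizon, invisible attacks can be evaluated exactly under any restriction on their signs. The next result shows that a causal adversary can collect as much as an observer who picks the best sign pattern after seeing the whole Brownian path.

**Proposition 3.2 (Invisible damage equals Gaussian width).** Let $H>0$, and let $\Sigma$ be a nonempty set of right-continuous functions $[0,H]\to\{-1,1\}$, each with finitely many jumps. Consider invisible attacks whose sign process under $\mathbb P_0$, restricted to $[0,H]$, lies in $\Sigma$. Over these attacks,
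$$\sup_{\mathsf A}\ \mathbb E_0\int_0^H|\mu_s|\,ds=\mathbb E\sup_{\sigma\in\Sigma}\int_0^H\sigma_s\,dW_s. \tag{8}$$
The supremum is unchanged if the sign pattern must be drawn before the attack begins.

*Proof.* For any such attack, $\mathbb E_0\int_0^H|\mu|=\mathbb E_0\int_0^H\sigma\,dZ$. The last integral is a finite sum of increments, so it is bounded pathwise by the supremum over $\Sigma$. Since $Z$ is a Brownian motion, this proves "$\le$".

Each integral is a continuous function on the separable space $C[0,H]$. The supremum over $\Sigma$ therefore equals the supremum over a countable subset. By monotone convergence, it suffices to prove "$\ge$" for a finite set $\{\sigma^1,\dots,\sigma^r\}$.

For $\beta>0$, put
$$X_i=\int_0^H\sigma^i\,dZ,\qquad g_i=\frac{e^{\beta X_i}}{\sum_ke^{\beta X_k}},\qquad \pi^i_s=\mathbb E_\infty[g_i\mid\mathcal F_s]>0 .$$
The Clark–Ocone formula gives $d\pi^i_s=\pi^i_s\mu^i_s\,dZ_s$, where
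$$\mu^i_s=\frac{\beta}{\pi^i_s}\,\mathbb E_\infty\Big[g_i\Big(\sigma^i_s-\sum_kg_k\sigma^k_s\Big)\Bigm|\mathcal F_s\Big].$$
This is the Föllmer drift [17] of the density $g_i/\pi_0^i$. Because $|\sum_kg_k\sigma^k_s|\le1$, we have $0\le\sigma^i_s\mu^i_s\le2\beta$.

The adversary secretly draws $i$ with probability $\pi^i_0$, applies $\mu^i$ on $[0,H]$, and applies no drift afterwards. For other change times the construction is shifted. By Girsanov's theorem, the pair $(i,Z)$ has density $g_i(Z)$ with respect to counting measure times Wiener measure. As $\sum_ig_i=1$, the attack is invisible. Its damage is
$$\mathbb E_\infty\sum_ig_iX_i=\frac1\beta\,\mathbb E_\infty\Big[\log\sum_ke^{\beta X_k}+\sum_ig_i\log g_i\Big]\ge\mathbb E_\infty\max_iX_i-\frac{\log r}{\beta}.$$
Let $\beta\to\infty$. ∎

**Remark 3.1 (Origin of the constant).** For patterns with at most $K$ jumps, (8) equals $\mathbb E\,V_{K+1}(W;[0,H])$. This is asymptotic to $2\sqrt{KH}$ as $K\to\infty$, by Lemma 3.2 and by Lemma 3.1 with $b$ constant on $[0,H]$. A fixed deadline $\gamma$ thus concedes about $2\sqrt{K\gamma}$ to invisible attacks. The timer in our detector lowers this to $\sqrt{2K\gamma}$, because the adversary must keep reversals in reserve for times that it may never reach.

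**Remark 3.2 (Linear damage with unit peak drift).** Take $\delta=\frac14$ and $K=\lfloor\gamma/8\rfloor$ in (4), and undo the scaling. The resulting invisible attack has $|\mu_s|\le1$. As $\gamma\to\infty$, it inflicts damage at least $(\frac14-o(1))\gamma$ on every admissible detector.

**Remark 3.3 (Net displacement).** These gains concern the magnitude of the drift. Its signed integral still obeys a square-root law. Indeed, let $T$ be the first time that $V_1(Z;[0,s])$ reaches $2\sqrt\gamma$. By scaling, Jensen's inequality and Lemma 3.2,
$$\mathbb E_\infty[T]=4\gamma\,\mathbb E\big[V_1(W;[0,1])^{-2}\big]\ge\gamma .$$
On $\{T>t\}$ we have $|Z_{T\wedge s}-Z_t|\le2\sqrt\gamma$ for all $s\ge t$. Hence $|\mathbb E_t[\int_t^{T\wedge s}\mu\mid\mathcal F_t]|\le2\sqrt\gamma$ there, for every attack.

### A. Numerical results

Table I evaluates the explicit bounds on $D_K^{\rm fb}(\gamma)/\sqrt{2K\gamma}$. The lower bound is (4) with $\delta\to0$, and the upper bound is $h$ in (5). They hold for every $\gamma$.

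**Table I.** Bounds on $D_K^{\rm fb}(\gamma)/\sqrt{2K\gamma}$, rounded outward.

| $K$ | $10^2$ | $10^3$ | $10^4$ | $10^6$ |
|---|---|---|---|---|
| Lower bound | 0.749 | 0.912 | 0.969 | 0.996 |
| Upper bound | 1.316 | 1.110 | 1.039 | 1.005 |

When $K$ grows like $\gamma^\kappa$ with $\kappa>0$, the three maximal damages have orders $\sqrt{\gamma\log\gamma}$, $\gamma^{1/2+\kappa/4}$ and $\gamma^{1/2+\kappa/2}$. For $\kappa=1$, a secret key raises the damage to order $\gamma^{3/4}$, and feedback raises it to order $\gamma$.

## IV. Conclusion

The square-root law for covert damage depends on the drift changing sign only a bounded number of times. With $K$ reversals, the maximal damage grows by a factor of order $\sqrt{\log K}$ for a deterministic waveform and $K^{1/4}$ for a keyed one. With feedback it is asymptotic to $\sqrt{2K\gamma}$, and requiring exact invisibility costs the adversary nothing to first order. We have not determined the leading constants without feedback, or the true size of the second-order term with feedback.

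## Appendix

*Proof of Lemma 3.1.* We describe the attack for $t=0$. For general $t$, apply the same construction to $Z_{t+\cdot}-Z_t$.

Under a reference measure $\mathbb P$, let $Z$ be a Brownian motion. Let $p$ be the reflection in $[\delta,1-\delta]$ given by
$$dp_s=b(s)\,dZ_s+dL^+_s-dL^-_s,\qquad p_0=1-\delta .$$
Here $L^+$ and $L^-$ are continuous and nondecreasing. The first grows only when $p=\delta$, and the second only when $p=1-\delta$. Let $\theta_1$ be the first visit of $p$ to $\delta$, let $\theta_2$ be its next visit to $1-\delta$, and so on. Put $\theta_0=0$ and $\theta=\theta_K$. Freeze $p$ and $L^\pm$ at time $\theta$, and write $b_s=b(s)\mathbf 1\{s<\theta\}$.

In the clock $\int_0^sb(u)^2du$, the successive crossings take times $(1-2\delta)^2\xi_k$. The $\xi_k$ are independent copies of the Brownian exit time from $(-1,1)$, so $\mathbb E\xi_k=1$ and $\mathbb E\xi_k^2=\frac53$. It follows that $\mathbb Ee^{-\lambda\xi_k}\le\exp(-\lambda+\frac56\lambda^2)$ for $\lambda\ge0$. Chernoff's bound now gives
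$$\mathbb P(\theta<\infty)\le\mathbb P\Big(\sum_{k\le K}\xi_k\le K'\Big)\le\exp\Big(-\frac{3(K-K')^2}{10K}\Big)=K^{-6/5}.$$

The adversary has three independent private sources, all independent of $Z$ under $\mathbb P$. These are a sign $\sigma_0$, equal to $+1$ with probability $1-\delta$, and two unit-rate Poisson processes $\Pi^+$ and $\Pi^-$. At each jump of $\Pi^\pm(L^\pm_s/(1-\delta))$, the sign $\sigma_s$ is set to $\pm1$. Only one of $L^+$ and $L^-$ grows on $[\theta_{k-1},\theta_k]$. Thus $\sigma$ changes at most once per crossing, and at most $K$ times in all. Define
$$\mu_s=\begin{cases}b_s/p_s,&\sigma_s=+1,\\ -b_s/(1-p_s),&\sigma_s=-1,\end{cases}\qquad \Lambda_s=\exp\Big(\int_0^s\mu\,dZ-\frac12\int_0^s\mu^2\,du\Big).$$
The integral $\int_0^\infty\mu^2$ is bounded by a constant, so $d\mathbb P_0=\Lambda_\infty\,d\mathbb P$ defines a probability. By Girsanov's theorem, $W=Z-\int\mu$ is a Brownian motion under $\mathbb P_0$, in the filtration generated by $Z$ and the private sources. This is an attack of the form (1).

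It remains to compute what the detector sees. Let $w^\pm_s=\mathbb E[\Lambda_s\mathbf 1\{\sigma_s=\pm1\}\mid Z]$, with the expectation under $\mathbb P$. Conditionally on $Z$, the process
$$\mathbf 1\{\sigma_s=1\}-\frac1{1-\delta}\int_0^s\big(\mathbf 1\{\sigma_u=-1\}\,dL^+_u-\mathbf 1\{\sigma_u=1\}\,dL^-_u\big)$$
is a martingale. Apply the product rule to $\Lambda_s\mathbf 1\{\sigma_s=\pm1\}$ and integrate out the private sources. The integral against this martingale has conditional mean zero, and the stochastic Fubini theorem applies to the $dZ$ term. Both steps are justified because $\sup_{u\le s}\Lambda_u$ and $L^\pm_s$ have all moments. We obtain
$$dw^+=\frac{b_s}{p}\,w^+dZ+\frac{w^-dL^+-w^+dL^-}{1-\delta},\qquad dw^-=-\frac{b_s}{1-p}\,w^-dZ-\frac{w^-dL^+-w^+dL^-}{1-\delta},$$
with $(w^+_0,w^-_0)=(1-\delta,\delta)$.

This is a linear system driven by continuous semimartingales, so its solution is unique. The pair $(p,1-p)$ solves it, because $1-p=1-\delta$ on the support of $dL^+$ and $p=1-\delta$ on the support of $dL^-$. Consequently
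$$\mathbb E[\Lambda_s\mid Z]=w^+_s+w^-_s=1,$$
and the attack is invisible. Bayes' formula gives $\mathbb P_0(\sigma_s=1\mid\mathcal F_s)=p_s$, so
$$\mathbb E_0\big[\,|\mu_s|\bigm|\mathcal F_s\big]=p_s\frac{b_s}{p_s}+(1-p_s)\frac{b_s}{1-p_s}=2b_s .\qquad∎$$

*Proof of Lemma 3.2.* Let $X=X_0+W+L^+-L^-$ be Brownian motion reflected in $[0,c]$, with $X_0$ uniform and independent of $W$. Then $X$ is stationary. Itô's formula for $X^2$ gives $0=v-2c\,\mathbb EL^-_v$, and stationarity also gives $\mathbb EL^+_v=\mathbb EL^-_v$. Every increment of $X$ has size at most $c$, so
$$\mathbb E\,V_N(W;[0,v])\le Nc+\mathbb E[L^+_v+L^-_v]=Nc+v/c .$$
Take $c=\sqrt{v/N}$. Finally, $V_N$ is a supremum of centered Gaussian variables of variance at most $v$, so the Borell–TIS inequality gives the tail bound. ∎

*Proof of Lemma 3.3.* There is a $t_0\in\{0,\frac14,\frac12,\dots\}$ with $S(t_0+\frac14)\ge\frac12S(t_0)>0$. Otherwise $S(k/4)\le2^{-k}$ for all $k$, which would give $\mathbb E_\infty[T]\le\frac12$.

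Start the attack at the random time $t_0+\tau$, and let $\Lambda$ be the resulting likelihood ratio of $Z$ with respect to $\mathbb P_\infty$. It depends only on increments in $[t_0,t_0+\frac14]$, so under $\mathbb P_\infty$ it is independent of $\mathcal F_{t_0}$. Expanding the square of the mixture gives $\mathbb E_\infty\Lambda^2=\chi$. Hence $\mathbb E_\infty(1-\Lambda)^+\le\frac12\sqrt{\chi-1}\le\frac14$, and
$$\mathbb E_\infty\big[\Lambda\,\mathbf 1\{T>t_0+\tfrac14\}\big]\ge S(t_0+\tfrac14)-\tfrac14S(t_0)\ge\tfrac14S(t_0).$$
Some value $t\in[t_0,t_0+\frac18]$ of the starting time therefore satisfies $\mathbb P_t(T>t_0+\frac14)\ge\frac14S(t_0)$. On this event the damage is $a$ and the delay is at least $\frac18$. Since $S(t)\le S(t_0)$, inequality (3) and its analogue for $J$ give both claims. ∎
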